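# Stable sections of Besov balls in Gaussian white noise models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $f$ from $dY_t=(f/v)(t)\,dt+n^{-1/2}dW_t$, where the known function $v$ is only required to be positive and finite, with $1/v\in\mathbb L^2$. Large values of $v$ can slow the minimax rate over Besov balls, and the known remedy is to use spaces built from $v$. We show that one space can serve for all $v$. For each $0<\delta<1$, there is a subspace which keeps asymptotically a proportion $1-\delta$ of the dimensions of each wavelet level, and whose intersection with the Besov ball $B_{s,\pi,r}$ has the usual $\mathbb L^p$ rate for every $v$ and every finite $p\le\max(\pi,2)$.

For wavelet Sobolev balls and quadratic risk we obtain the exact constant. It is Pinsker's, with the noise variance replaced by the root $\Phi$ of $\int_0^1 v^2/(\delta v^2+\Phi)=1$. No subspace containing the same proportion of each multiresolution space does better against the worst rearrangement of $v$. Finally, a closed subspace which preserves Pinsker's constant for $v=1$ loses the usual rate for every $v\notin\mathbb L^2$ that is bounded from below.

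**Keywords:** Minimax, Gaussian noise, Besov balls, Kashin subspaces, Pinsker's constant, random matrices.

## 1 Introduction

Let $Y$ be the process given by
$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1],\tag{1}$$
where $W$ is a Brownian motion and $f\in\mathbb L^2([0,1])$ is unknown. We call the known function $v$ *admissible* if $0<v<\infty$ almost everywhere and $w=v^{-2}$ is integrable. For a class $\mathcal F$ and $1\le p<\infty$, put
$$R_{n,p}(\mathcal F,v)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_p^p,\qquad R_n=R_{n,2}.$$

For constant $v$, the rates over Besov balls are classical (Delyon and Juditsky (1996); Lepski, Mammen and Spokoiny (1997)). Pinsker (1980) found the exact quadratic risk over Sobolev balls.

A non-constant $v$ arises from regression with an uneven design or variance (Brown and Low (1996)). In that setting, under regularity conditions, Efromovich and Pinsker (1996) showed that $\int v^2$ replaces the variance in Pinsker's constant. Stronger singularities change the rate itself; see Chesneau (2007) and Antoniadis, Pensky and Sapatinas (2014).

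Chesneau's Question 3.2 asks for function spaces on which the rate remains stable. His answer, following Kerkyacharian and Picard (2004), uses Besov balls warped by the primitive of $v^{-2}$, under a Muckenhoupt condition. The assumption on the signal then changes whenever the noise changes. This suggests reversing the quantifiers.

**Question 1.1.** *Does a single class have the usual rate for every admissible $v$? How much of a Besov ball can it keep, and how does its risk depend on $v$?*

We answer this for sections of Besov balls by linear subspaces, in three parts.

First, we characterize the closed subspaces on which every admissible $v$ costs no more than some constant noise level. Removing a generic proportion $\delta>0$ of each wavelet level produces such a subspace, and we determine the rates over its Besov sections.

Second, we compute the exact quadratic risk over its Sobolev sections. It depends on $v$ only through the number $\Phi_\delta(v)$ defined by
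$$\int_0^1\frac{v^2(t)}{\delta v^2(t)+\Phi_\delta(v)}\,dt=1 .\tag{2}$$
At $\delta=0$ this equation gives the value $\int v^2$ of Efromovich and Pinsker. For $0<\delta<1$ its solution is always finite.

Third, we show that $\Phi_\delta(v)$ is optimal against rearrangements of $v$, among subspaces containing a proportion $1-\delta$ of each multiresolution space. We also show that no closed subspace is stable for all $v$ while keeping the full Pinsker constant.

Several ideas come from elsewhere. Subspaces on which the $\mathbb L^1$ and $\mathbb L^2$ norms are equivalent go back to Kadec and Pełczyński (1962). Kashin (1977) found such subspaces of proportional dimension, and Krivine (1984) used them to split $\mathbb L^2$. Kalavasis, Zadik and Zampetakis (2024) used a related anti-concentration property of polynomials to handle changes of design. Equation (2) is of the type obtained for random isometric precoders by Debbah et al. (2003). The optimality of the corresponding spectra under random erasures is discussed by Haikin, Zamir and Gavish (2017). Our leave-one-out convexity argument resembles the lower bound of Mourtada (2022) for least squares.

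Section 2 collects the tools. Sections 3, 4 and 5 treat the three parts in turn, and Section 6 proves the technical lemmas.

## 2 Wavelet bases, function spaces and generic subspaces

We allow $n$ to be real and estimators to be randomized. The statistic $\int h\,dY$ is defined, by approximation with step functions, whenever $h$ and $h/v$ are in $\mathbb L^2$. We write $P_Z$ for the orthogonal projection onto $Z$, and $|\cdot|_p$ for the $\ell^p$ norm. The positive constants $c,C$ may change from line to line.

### 2.1 Wavelet bases and function spaces

Let $(\phi_{j,k})$ and $(\psi_{j,k})$, with $0\le k<2^j$ and $j\ge\tau$, be the orthonormal bases of the spaces $\mathcal V_j$ and $\mathcal W_j$ of Cohen, Daubechies and Vial (1993). Put $\mathcal W_{\tau-1}=\mathcal V_\tau$, so that $\mathcal V_j=\bigoplus_{i<j}\mathcal W_i$. Let $\beta_j$ be the coefficient vector of $f$ in $\mathcal W_j$. We identify elements of $\mathcal W_j$ with their coefficient vectors.

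**Property 2.1.**

(a) *The functions $\phi_{j,k},\psi_{j,k}$ are bounded by $C2^{j/2}$ and supported within $C2^{-j}$ of $k2^{-j}$. Hence $\sum_k(\phi_{j,k}^2+\psi_{j,k}^2)\le C2^j$.*

(b) *For $f\in\mathcal W_j$ and $1\le p\le\infty$, we have $\|f\|_p\asymp2^{j(1/2-1/p)}|\beta_j|_p$.*

(c) *$\sum_j2^{-j}|\beta_j|_1^2\le C\|f\|_{3/2}^2$.*

Part (c) follows from Minkowski's inequality and the square function characterization of $\mathbb L^{3/2}$ (Meyer (1990)).

Throughout, $s>0$ is below the regularity of the basis, and $1\le\pi,r\le\infty$. The Besov ball $B_{s,\pi,r}(L)$ is defined by
$$\Big|\big(2^{j(s+1/2-1/\pi)}|\beta_j|_\pi\big)_j\Big|_r\le L .$$
The Sobolev ball $S=S(L)=B_{s,2,2}(L)$ corresponds to the norm $\|f\|_{(s)}^2=\sum_j2^{2js}|\beta_j|_2^2$. Set
$$\omega_j(\lambda)=(1-\lambda2^{js})_+,\qquad h_0(\lambda)=\sum_j\omega_j^2(\lambda)\dim\mathcal W_j,\qquad \rho_n(\Phi)=\min_{\lambda>0}\Big\{\lambda^2L^2+\frac\Phi nh_0(\lambda)\Big\}.$$
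Pinsker's theorem states that $R_n(S,\sigma)\sim\rho_n(\sigma^2)$ for constant $\sigma$. For $\Phi\le n$ and $\Phi\le\Phi'$ we have
$$\rho_n(\Phi)\asymp(\Phi/n)^{2s/(2s+1)},\qquad \rho_n(\Phi)\le\rho_n(\Phi')\le\frac{\Phi'}{\Phi}\rho_n(\Phi).\tag{3}$$

### 2.2 Weights and traces

A *weight* is an integrable function that is positive almost everywhere. For a weight $u$ and $0<\delta<1$, the map $\Phi\mapsto\int_0^1(\delta+\Phi u)^{-1}$ decreases strictly from $1/\delta$ to $0$. Let $\Phi_\delta[u]$ be the point where it equals $1$, so that $\Phi_\delta(v)=\Phi_\delta[w]$. By bounded convergence, $\Phi_\delta[u]$ is continuous for convergence of weights in measure. With $q_*=\delta/\Phi_\delta[u]$,
$$\int_0^1\frac{u}{u+q_*}=1-\delta,\qquad\int_0^1\frac1{u+q_*}=\Phi_\delta[u].\tag{4}$$

Let $Z\subset\mathbb L^2\cap\mathbb L^2(u)$ be finite dimensional. The form $\int ux^2$ defines a positive operator on $Z$. Let $G(Z,u)$ be its inverse, extended by zero on $Z^\perp$, and put $T(Z,u)=\operatorname{tr}G(Z,u)$. Then
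$$\langle G(Z,u)y,y\rangle=\sup_{x\in Z}\Big\{2\langle x,y\rangle-\int ux^2\Big\},\qquad T(Z,u)=\sum_l\|e_l\|_2^2,\tag{5}$$
where $(e_l)$ is any $\mathbb L^2(u)$-orthonormal basis of $Z$. The first formula shows that $T(\cdot,u)$ is superadditive over $\mathbb L^2$-orthogonal sums. We use the same notation when multiplication by $u$ is replaced by a positive definite matrix $D$.

**Lemma 2.1.** *Let $Z\subset\mathcal V_j$, and let $u,u'\ge\eta>0$ be weights. Then*
$$|T(Z,u)-T(Z,u')|\le C\eta^{-2}2^j\|u-u'\|_1,\qquad T(Z,u)\ge\frac{c(\dim Z)^2}{2^j\|u\|_1}.$$
*If $u$ is a step function with $K$ steps and $D=\operatorname{diag}(u(k2^{-j}))$ in the basis $(\phi_{j,k})$, then $|T(Z,u)-T(Z,D)|\le CK/\eta$. The same statements hold for $Z\subset\mathcal W_j$ with the basis $(\psi_{j,k})$.*

### 2.3 Generic subspaces

**Definition 2.1.** Let $0<\delta<1$. A closed subspace $X=\bigoplus_jX_j$, with $X_j\subset\mathcal W_j$, is *$\delta$-generic* if:

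(i) $2^{-j}\dim X_j\to1-\delta$;

(ii) for some $c>0$, we have $|\beta|_1\ge c2^{j/2}|\beta|_2$ for all $j$ and all $\beta\in X_j$;

(iii) $2^{-j}T(X_j,u)\to\Phi_\delta[u]$ for every dyadic step function $u$ with positive rational values.

**Lemma 2.2.** *Let $X_j$ be uniformly distributed among the subspaces of $\mathcal W_j$ of codimension $k_j$, where $2^{-j}k_j\to\delta\in(0,1)$. Then $X$ is almost surely $\delta$-generic.*

Such a space is chosen once, without reference to $v,s,\pi,r,p$ or $n$.

## 3 Minimax study over sections of Besov balls

**Theorem 3.1.** *For a closed subspace $X\subset\mathbb L^2$, the following are equivalent.*

(a) *There is $\kappa>0$ such that $\|f\|_1\ge\kappa\|f\|_2$ on $X$.*

(b) *For every admissible $v$, there is a constant $\sigma$ such that $R_{n,p}(\mathcal F,v)\le R_{n,p}(\mathcal F,\sigma)$ for all $n$, all $p$ and all $\mathcal F\subset X$.*

*Under* (a), *one may take $\sigma=2M/\kappa$ for any $M$ with $|\{v>M\}|\le\kappa^2/4$. Every $\delta$-generic subspace satisfies* (a).

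**Theorem 3.2.** *Let $X$ be $\delta$-generic, let $v$ be admissible, and put $\pi'=\max(\pi,2)$. If $p\le\pi'$, or if $s>1/\pi'$ and $p<(2s+1)\pi'$, then*
$$R_{n,p}(B_{s,\pi,r}(L)\cap X,v)\asymp n^{-sp/(2s+1)}.$$
*If $s>1/\pi'$ and $p>(2s+1)\pi'$, then*
$$R_{n,p}(B_{s,\pi,r}(L)\cap X,v)\asymp\Big(\frac{\ln n}n\Big)^{\alpha p},\qquad\alpha=\frac{s-1/\pi'+1/p}{2(s-1/\pi')+1}.$$
*The implied constants may depend on everything except $n$.*

### 3.1 Proof of Theorem 3.1

Assume (a) and put $\theta=\kappa^2/4$. If $|A^c|\le\theta$ and $f\in X$, the Cauchy–Schwarz inequality gives
$$\kappa\|f\|_2\le\|f\|_1\le\|f1_A\|_2+\frac\kappa2\|f\|_2 .$$
Hence, for every weight $u$,
$$|\{u<\eta\}|\le\theta\quad\Longrightarrow\quad\int uf^2\ge\eta\theta\|f\|_2^2\quad\text{for all }f\in X.\tag{6}$$
For a bounded weight $u$, the operator $J_u:f\mapsto P_X(uf)$ is therefore invertible on $X$. If also $u\le w$, define
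$$\hat\beta_u(g)=\int_0^1 vu\,(J_u^{-1}P_Xg)\,dY,\qquad g\in\mathbb L^2.$$
These variables are jointly Gaussian and linear in $g$. Since $v^2u^2\le u$, for $f\in X$ we have
$$\mathbb E_f\hat\beta_u(g)=\langle f,g\rangle,\qquad\operatorname{Var}\hat\beta_u(g)\le\frac1n\langle J_u^{-1}P_Xg,P_Xg\rangle.\tag{7}$$

Take $u=\min(w,M^{-2})$. By (6) and (7), the estimates of the wavelet coefficients have a known covariance bounded by $\sigma^2I/n$, where $\sigma=2M/\kappa$. Add an independent centered Gaussian sequence with the complementary covariance. The result has exactly the law of the sequence model with constant noise $\sigma$, which proves (b).

Suppose that (a) fails. Then there are $f_k\in X$ with $\|f_k\|_2=1$ and $f_k\to0$ almost everywhere. The weight $w=(1+\sup_kf_k^2)^{-1}$ comes from an admissible $v$, and $\int wf_k^2\to0$ by bounded convergence. On the line $\mathbb Rf_k$, the quadratic minimax risk is $(n\int wf_k^2)^{-1}$ under $v$, and $\sigma^2/n$ under a constant $\sigma$. Thus (b) fails.

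Finally, let $X$ be $\delta$-generic. Condition (ii), Property 2.1(c) and Hölder's inequality give $c\|f\|_2\le\|f\|_{3/2}\le\|f\|_1^{1/3}\|f\|_2^{2/3}$ on $X$, which is (a). ∎

**Remark 3.1.** The proof transfers every procedure for constant noise to model (1) on $X$. This includes hard thresholding, and no Muckenhoupt condition is needed.

### 3.2 Proof of Theorem 3.2: upper bounds and lower bounds

By (ii) and Hölder's inequality, the Besov norms with indices $\pi$ and $\pi'$ are equivalent on $X$. We may therefore assume $\pi\ge2$.

#### 3.2.1 Upper bounds

For constant noise, the stated rates are the classical rates over the whole ball (Delyon and Juditsky (1996); Lepski, Mammen and Spokoiny (1997)). Theorem 3.1 transfers them.

#### 3.2.2 Lower bounds

We use Fano's inequality in the following form. Suppose that $m\ge16$ members of $\mathcal F$ are $\epsilon$-separated in $\mathbb L^p$, and that each satisfies $\frac n2\int wf^2\le\frac14\ln m$. Then $R_{n,p}(\mathcal F,v)\ge c\epsilon^p$.

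*First rate.* Put $d=\dim X_j$. By Vaaler (1979), the section of $[-1,1]^{2^j}$ by $X_j$ has volume at least $2^d$. A Euclidean ball of radius $\sqrt d/6$ has volume at most $(2/e)^d$. So the section contains at least $e^d$ points that are $\sqrt d/6$-separated.

Multiply these points by $\gamma=c_1n^{-1/2}$, and take the largest $j$ with $\gamma2^{j(s+1/2)}\le L$. The resulting functions lie in the Besov ball and are bounded by $C\gamma2^{j/2}$. Thus $n\int wf^2\le Cc_1^22^j\|w\|_1$, and Fano's inequality applies for small $c_1$. By Theorem 3.1(a), the separation in $\mathbb L^p$ is at least $\kappa\gamma\sqrt d/6\asymp n^{-s/(2s+1)}$.

*Second rate.* Let $P$ be the matrix of $P_{X_j}$. Put $g_k=P_{X_j}\psi_{j,k}$ and $a=(1-\delta)/8$. For large $j$ we have $\operatorname{tr}P\ge4a2^j$, so at least $2a2^j$ indices satisfy $P_{kk}\ge2a$. Since $\sum_kg_k^2\le\sum_k\psi_{j,k}^2\le C2^j$, at least $a2^j$ of these indices also satisfy $\int wg_k^2\le C$.

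Each row of $P$ has at most $a^{-2}$ entries of modulus at least $a$. A greedy selection therefore leaves at least $a^32^j$ indices with $|P_{kk'}|<a$ for $k\ne k'$. By Property 2.1(b), the corresponding $g_k$ are $c2^{j(1/2-1/p)}$-separated in $\mathbb L^p$. Their coefficient vectors have $\ell^\pi$ norm at most $1$.

Multiply them by $\gamma=c_1\sqrt{\ln n/n}$, and take the largest $j$ with $\gamma2^{j(s+1/2-1/\pi)}\le L$. Fano's inequality applies for small $c_1$, and the separation is of order $(\ln n/n)^\alpha$. ∎

## 4 Minimax study over sections of Sobolev balls

**Theorem 4.1.** *Let $X$ be $\delta$-generic. For every admissible $v$,*
$$R_n(S\cap X,v)\sim\rho_n\big(\Phi_\delta(v)\big).$$
*This risk is asymptotically attained by an estimator which depends on neither $s$ nor $L$.*

Thus estimation over $S\cap X$ with noise $v$ is asymptotically exactly as hard as estimation over $S$ with constant variance $\Phi_\delta(v)$.

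### 4.1 Proof of Theorem 4.1: upper bound and lower bound

#### 4.1.1 Upper bound

Write $P_j=P_{X_j}$. We need two lemmas, the second of which is a standard James–Stein bound.

**Lemma 4.1.** *If $X$ is $\delta$-generic and $u$ is a bounded weight, then $2^{-j}\operatorname{tr}(P_jJ_u^{-1}P_j)\to\Phi_\delta[u]$.*

**Lemma 4.2.** *If $y\sim\mathcal N(\mu,\Sigma)$ and $t=\operatorname{tr}\Sigma>0$, then*
$$\mathbb E\big|(1-t/|y|_2^2)_+y-\mu\big|_2^2\le\min_x\big\{(1-x)^2|\mu|_2^2+x^2t\big\}+4\|\Sigma\|.$$

Put $w_n=\min(w,n)$. Let $y_j=\sum_g\hat\beta_{w_n}(g)\,g$, where $g$ runs over an orthonormal basis of $X_j$, and let $\Sigma_j$ be its known covariance. Define
$$\hat f=\sum_{2^j\le n}\Big(1-\frac{\operatorname{tr}\Sigma_j}{\|y_j\|_2^2}\Big)_+y_j,$$
omitting the levels where $X_j=\{0\}$.

Fix $m,\epsilon>0$. For $n\ge m$ we have $J_{w_n}\ge J_{w_m}$. By (7), $y_j$ has mean $P_jf$, and $\Sigma_j\le P_jJ_{w_m}^{-1}P_j/n$. Lemma 4.1 then gives, for all $j$,
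$$n\|\Sigma_j\|\le C,\qquad n\operatorname{tr}\Sigma_j\le(\Phi_\delta[w_m]+\epsilon)2^j+C.$$
Apply Lemma 4.2 with $x=\omega_j(\lambda)$, use $1-\omega_j\le\lambda2^{js}$, and minimize over $\lambda$. This yields
$$\sup_{f\in S\cap X}\mathbb E_f\|\hat f-f\|_2^2\le\rho_n(\Phi_\delta[w_m]+\epsilon)+C\frac{\ln n}n+L^2n^{-2s}.$$
By (3), the last two terms are negligible. Letting $m\to\infty$ and $\epsilon\to0$ proves the upper bound.

#### 4.1.2 Lower bound

The next lemma adapts Pinsker's argument, and will also be used in Section 5.

**Lemma 4.3.** *Let $X$ be any subspace, let $v$ be admissible, and put $\bar w=\max(w,\eta)$ with $\eta>0$. Let $(Z_j)_{j\ge\tau}$ be increasing subspaces of $X\cap\mathbb L^2(\bar w)$, and put $T_j=T(Z_j,\bar w)$ and $T_{\tau-1}=0$. Assume that*
$$\dim Z_j\le2^j,\qquad\|f\|_{(s)}\le B2^{(j-1)s}\|f\|_2\ \text{ on }Z_j,\qquad\liminf_j2^{-j}T_j>0.$$
*Set $h(\lambda)=\sum_j(T_{j+1}-T_j)\omega_j^2(\lambda)$. There is a continuous function $n(\lambda)$, tending to infinity as $\lambda\to0$, such that for $n=n(\lambda)$,*
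$$R_n(S(BL)\cap X,v)\ge(1-o(1))\big(\lambda^2L^2+h(\lambda)/n\big).$$

Summation by parts gives
$$h=\sum_jT_{j+1}(\omega_j^2-\omega_{j+1}^2),\qquad h_0=\sum_j2^{j+1}(\omega_j^2-\omega_{j+1}^2).\tag{8}$$
The differences $\omega_j^2-\omega_{j+1}^2$ are nonnegative, and $h_0(\lambda)\to\infty$ as $\lambda\to0$. Under the assumptions of the lemma, we conclude that
$$\liminf_j2^{-j}T_j\ge\Phi>0\quad\Longrightarrow\quad\liminf_n\frac{R_n(S(BL)\cap X,v)}{\rho_n(\Phi)}\ge1.\tag{9}$$

Now take $Z_j=\bigoplus_{i<j}X_i$ and $B=1$. Approximate $\bar w$ in $\mathbb L^1$ by rational dyadic step functions bounded below by $\eta$. Condition (iii) and Lemma 2.1 give $2^{-i}T(X_i,\bar w)\to\Phi_\delta[\bar w]$. By superadditivity, $\liminf2^{-j}T_j\ge\Phi_\delta[\bar w]$. Apply (9) and let $\eta\to0$. ∎

### 4.2 Examples

**Example 4.1.** We have $\Phi_\delta(1)=1-\delta$. By (3), under constant noise the section retains asymptotically at least a fraction $1-\delta$ of the minimax risk of the whole ball.

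**Example 4.2.** Let $v(t)=t^{-a/2}$ with $a\ge1$, so that $\int v^2=\infty$. For $a=1$, equation (2) reads $\Phi=\ln(1+\Phi/\delta)$. Removing one percent of the dimensions then gives $\Phi\approx6.5$. For $a>1$, a change of variables gives $\Phi_\delta(v)\asymp\delta^{1-a}$ as $\delta\to0$.

**Example 4.3.** Theorem 4.1 also covers $v(t)=e^{1/t}$, and admissible functions $v$ with no positive power integrable on any interval.

## 5 Optimality of the generic sections

A *rearrangement* of $v$ is a function with the same distribution under Lebesgue measure. It has the same value of $\Phi_\delta$.

**Theorem 5.1.** *Let $0<\delta<1$, and let $X$ be any subspace with $\liminf_j2^{-j}\dim(X\cap\mathcal V_j)\ge1-\delta$. For every admissible $v$,*
$$\sup_{\tilde v}\ \limsup_{n\to\infty}\frac{R_n(S\cap X,\tilde v)}{\rho_n(\Phi_\delta(v))}\ge1,$$
*where $\tilde v$ runs over the rearrangements of $v$. Every $\delta$-generic subspace gives equality, simultaneously for all $v$, $s$ and $L$.*

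The second theorem assumes no relation between $X$ and the spaces $\mathcal V_j$.

**Theorem 5.2.** *Let $X$ be a closed subspace of $\mathbb L^2$ with $R_n(S\cap X,1)\sim R_n(S,1)$. If $v$ is admissible and bounded from below, and $\int v^2=\infty$, then*
$$n^{2s/(2s+1)}R_n(S\cap X,v)\to\infty.$$

### 5.1 Proof of Theorem 5.1

The equality case is Theorem 4.1. The inequality rests on the following bound, which holds for every subspace.

**Lemma 5.1.** *Let $\mathbb R^N=H_1\oplus\dots\oplus H_K$ be an orthogonal decomposition. Let $\xi_1,\dots,\xi_K$ be independent, each with the distribution of a weight $\bar w\ge\eta>0$. Let $D$ equal $\xi_iI$ on $H_i$. There is $m>0$, depending only on $\bar w$ and $\delta$, such that every fixed subspace $Z$ satisfies*
$$\mathbb E\,T(Z,D)\ge N\Phi_\delta[\bar w]+m\big(\dim Z-(1-\delta)N\big).$$

Fix $\eta>0$ and a small $\epsilon>0$, and put $\bar w=\max(w,\eta)$. Divide $[0,1]$ into $K$ equal intervals, and let $u$ take the value $\xi_i$ on the $i$-th interval.

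Cut the nondecreasing rearrangement of $w$ into $K$ pieces along the same intervals. Place these pieces according to the ranks of the $\xi_i$, breaking ties by index. This gives a rearrangement $w^\nu$ of $w$, indexed by a random permutation $\nu$. Put $\bar w^\nu=\max(w^\nu,\eta)$.

Let $F$ be the distribution function of $\bar w$, and $F_K$ the empirical distribution function of the $\xi_i$. Then
$$\mathbb E\|u-\bar w^\nu\|_1=\int_0^\infty\mathbb E|F_K-F|\le\int_0^\infty\min\big(K^{-1/2},2(1-F)\big),$$
which tends to $0$ as $K\to\infty$.

Take $Z_j=X\cap\mathcal V_j$, and let $H_i$ be spanned by the $\phi_{j,k}$ with $k2^{-j}$ in the $i$-th interval. For a sufficiently large fixed $K$, Lemmas 2.1 and 5.1 give
$$\liminf_j2^{-j}\,\mathbb E\,T(Z_j,\bar w^\nu)\ge\Phi_\delta[\bar w]-\epsilon .$$

Let $h^\nu$ be the function $h$ of Lemma 4.3 for $w^\nu$. By (8), we have $\mathbb Eh^\nu(\lambda)\ge(\Phi_\delta[\bar w]-2\epsilon)h_0(\lambda)$ for small $\lambda$. There are finitely many permutations. So one fixed $\nu$ satisfies $h^\nu\ge(\Phi_\delta[\bar w]-2\epsilon)h_0$ along a sequence $\lambda\to0$.

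The second inequality of Lemma 2.1 shows that Lemma 4.3 applies to this $\nu$, with $B=1$. Along the corresponding values of $n$,
$$R_n\big(S\cap X,(w^\nu)^{-1/2}\big)\ge(1-o(1))\,\rho_n(\Phi_\delta[\bar w]-2\epsilon).$$
Let $\epsilon\to0$ and then $\eta\to0$, using (3). ∎

### 5.2 Proof of Theorem 5.2

List the wavelets by level as $(\psi_l)_{l\ge1}$, and put $a_l=\|\psi_l\|_{(s)}$. By the spectral theorem,
$$S\cap X=\Big\{\sum_lx_le_l:\ \sum_lb_l^2x_l^2\le L^2\Big\},$$
where the $e_l$ are orthonormal in $\mathbb L^2$ and orthogonal for $\|\cdot\|_{(s)}$, and $b_l=\|e_l\|_{(s)}$ is nondecreasing. The min-max principle gives $b_l\ge a_l$. Hence $Z_j=\operatorname{span}\{e_l:b_l<2^{js}\}$ has dimension at most $2^j$.

*Step 1: $Z_j$ is close to $\mathcal V_j$.* Take $\lambda=2^{-js}$ and $n=(\lambda L^2)^{-1}\sum_la_l(1-\lambda a_l)_+$. Then $\lambda$ attains the minimum defining $\rho_n(1)$, and $n\rho_n(1)=\sum_l(1-\lambda a_l)_+\le2^j$.

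Under $v=1$, shrinking the coefficient of $e_l$ by the factor $(1-\lambda b_l)_+$ has risk at most $\lambda^2L^2+n^{-1}\sum_l(1-\lambda b_l)_+^2$ on $S\cap X$. The hypothesis therefore forces
$$\sum_{l\le2^j}\big[(1-\lambda a_l)^2-(1-\lambda b_l)_+^2\big]=o(2^j).$$
For $0\le x\le2^{-s}$ and $x\le y\le1$, we have $y^2-x^2\le C[(1-x)^2-(1-y)^2]$. Consequently,
$$\sum_{l\le2^j}(1-\lambda^2a_l^2)-\sum_l(1-\lambda^2b_l^2)_+=o(2^j).$$
Put $p_l=\|P_{Z_j}\psi_l\|_2^2$. Expanding the $e_l$ in the wavelet basis gives
$$\sum_l(1-\lambda^2b_l^2)_+=\sum_lp_l(1-\lambda^2a_l^2)\le\sum_{l\le2^j}p_l(1-\lambda^2a_l^2).$$
Since $1-\lambda^2a_l^2\ge1-2^{-2s}$ for $l\le2^j$, we obtain
$$\sum_k\|\phi_{j,k}-P_{Z_j}\phi_{j,k}\|_2^2=\sum_{l\le2^j}(1-p_l)=o(2^j).\tag{10}$$

*Step 2: the traces are large.* The weight $\bar w=\max(w,\eta)$ is bounded above and below. Put $u_k=\int\bar w\phi_{j,k}^2$, and use (5) with $y=\phi_{j,k}$ and $x=P_{Z_j}y/u_k$. This gives
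$$T(Z_j,\bar w)\ge\sum_k\frac1{u_k}-C\sum_k\|\phi_{j,k}-P_{Z_j}\phi_{j,k}\|_2 .$$
The last sum is $o(2^j)$ by (10). Moreover $2^{-j}\sum_k1/u_k\to\int1/\bar w$. This is clear for step functions, and it extends by $\mathbb L^1$ approximation and Property 2.1(a).

Apply (9) with $B=2^s$ and with $L/B$ in place of $L$. By (3),
$$\liminf_nn^{2s/(2s+1)}R_n(S\cap X,v)\ge c\Big(\int_0^1\min(v^2,1/\eta)\Big)^{2s/(2s+1)},$$
where $c$ does not depend on $\eta$. Let $\eta\to0$. ∎

**Remark 5.1.** The supremum in Theorem 5.1 is needed. Let $v=1$ on $[0,1-\delta]$ and $v=2$ elsewhere. The span of the wavelets supported in $[0,1-\delta]$ gives the risk $\rho_n(1-\delta)$ asymptotically, whereas $\Phi_\delta(v)>1-\delta$.

**Remark 5.2.** In Lemma 2.2, $X^\perp$ is almost surely $(1-\delta)$-generic, and $S\subset(S\cap X)+(S\cap X^\perp)$. Both sections have the usual rate for every admissible $v$. By Theorem 5.2, the ball $S$ itself does not.

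## 6 Appendix: proofs of technical lemmas

**Proof of Lemma 2.1.** Let $A_u$ be the operator of the form $\int ux^2$ on $Z$. By Property 2.1(a), its trace norm is at most $\operatorname{tr}A_{|u|}\le C2^j\|u\|_1$, for any integrable $u$. The first inequality follows from
$$A_u^{-1}-A_{u'}^{-1}=A_u^{-1}A_{u'-u}A_{u'}^{-1}.$$
The second follows from $\operatorname{tr}A_u\cdot\operatorname{tr}A_u^{-1}\ge(\dim Z)^2$. For a step function, multiplication by $u$ agrees with $D$ on all but $CK$ basis vectors. The difference of the two inverses on $Z$ thus has rank at most $CK$ and norm at most $1/\eta$. ∎

**Proof of Lemma 2.2.** Put $N=2^j$. By the random form of Kashin's theorem (Pisier (1989), Theorem 6.1), the inequality in (ii) holds at each large level with probability at least $1-e^{-cN}$, with a constant depending only on $\delta$. The Borel–Cantelli lemma gives (ii), after decreasing the constant to cover finitely many levels.

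There are countably many functions in (iii), so fix one of them, $u$. By Lemma 2.1, we may replace it by $D=\operatorname{diag}(u_i)$. Realize $X_j$ as the kernel of a standard Gaussian $k_j\times N$ matrix $\Gamma$ with columns $g_i$. Put
$$A=\Gamma D^{-1}\Gamma^{\mathsf T},\qquad A_i=A-g_ig_i^{\mathsf T}/u_i,\qquad q_i=g_i^{\mathsf T}A_i^{-1}g_i .$$
Then $G=G(X_j,D)=D^{-1}-D^{-1}\Gamma^{\mathsf T}A^{-1}\Gamma D^{-1}$. The Sherman–Morrison formula gives
$$G_{ii}=\frac1{u_i+q_i},\qquad\sum_i\frac{u_i}{u_i+q_i}=\operatorname{tr}(DG)=N-k_j.\tag{11}$$

The least singular value of a $k\times(N-1)$ Gaussian matrix exceeds $\sqrt{N-1}-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek (2001)). So $\|A_i^{-1}\|\le C/N$ outside an event of probability $e^{-cN}$. Given such an $A_i$, Bernstein's inequality yields
$$\mathbb P\big(|q_i-\operatorname{tr}A_i^{-1}|>\epsilon\big)\le2e^{-c\epsilon^2N},\qquad0<\epsilon<1.$$
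Also $0\le\operatorname{tr}A_i^{-1}-\operatorname{tr}A^{-1}\le\|A_i^{-1}\|$, because the difference of the inverses has rank one.

Hence $\max_i|q_i-\operatorname{tr}A^{-1}|\to0$ almost surely. The second identity in (11), together with (4), forces $\operatorname{tr}A^{-1}\to q_*$. The first then gives $N^{-1}\operatorname{tr}G\to\Phi_\delta[u]$. ∎

**Proof of Lemma 4.1.** Choose $\eta$ with $|\{u<2\eta\}|<\theta$. Let $u'$ be a step function as in (iii), so close to $u$ in $\mathbb L^2$ that $|\{u'<\eta\}|\le\theta$. Put $G=G(X_j,u')$ and $Q_j=P_{\mathcal W_j}$. By (6), both $G$ and $J_u^{-1}$ have norm at most $1/(\eta\theta)$.

Since $P_ju'G=P_j$ and $P_XQ_j=P_j$,
$$J_uG-P_j=P_X(u-u')Q_jG+P_X(I-Q_j)u'Q_jG .$$
By Property 2.1(a), the first term has Hilbert–Schmidt norm at most $C2^{j/2}\|u-u'\|_2$. The second has Hilbert–Schmidt norm bounded in $j$, because $u'\psi_{j,k}$ is a multiple of $\psi_{j,k}$ for all but a bounded number of $k$.

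Multiply on the left by $P_jJ_u^{-1}$, whose Hilbert–Schmidt norm is at most $C2^{j/2}$, and take traces. Using (iii), we get
$$\limsup_j\big|\Phi_\delta[u']-2^{-j}\operatorname{tr}(P_jJ_u^{-1}P_j)\big|\le C\|u-u'\|_2,$$
with $C$ independent of $u'$. Let $u'\to u$. ∎

**Proof of Lemma 4.2.** Define $g(z)=z-t$ for $z\le t$, and $g(z)=t-t^2/z$ for $z>t$. By Stein's identity, the risk equals
$$\mathbb E\,g(|y|_2^2)+4t\,\mathbb E\Big[\frac{\langle\Sigma y,y\rangle}{|y|_2^4}1_{\{|y|_2^2>t\}}\Big].$$
The second term is at most $4\|\Sigma\|$. As $g$ is concave, the first is at most $g(t+|\mu|_2^2)=t|\mu|_2^2/(t+|\mu|_2^2)$, which is the stated minimum. ∎

**Proof of Lemma 4.3.** Put
$$t_j=T_{j+1}-T_j\ge0,\qquad\gamma_j=\frac{\omega_j}{\lambda2^{js}},\qquad n=n(\lambda)=\frac1{\lambda L^2}\sum_jt_j2^{js}\omega_j .$$
For large $j$ we have $c2^j\le T_j\le2^j/\eta$. Hence $T_j-T_{j-m}\ge c2^j$ for some fixed $m$. Applying this at the largest $j$ with $\lambda2^{js}\le1/2$ gives
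$$n\lambda^2\ge c\lambda^{-1/s}.\tag{12}$$

Choose an $\mathbb L^2(\bar w)$-orthonormal system $(e_{j,l})$ in which the vectors with first index $j$ complete a basis of $Z_j$ to a basis of $Z_{j+1}$, with $Z_{\tau-1}=\{0\}$. By (5), $\sum_l\|e_{j,l}\|_2^2=t_j$. Fix $0<\epsilon<1$ and consider the prior
$$f=\sum_{j,l}\sqrt{(1-\epsilon)\gamma_j/n}\;z_{j,l}\,e_{j,l},$$
with independent standard normal $z_{j,l}$. The sum is finite.

Replacing $w$ by $\bar w$ increases the information matrix, so it decreases the posterior covariance. After this replacement the information matrix in the basis $(e_{j,l})$ is $nI$. The Bayes risk is therefore at least
$$\frac{1-\epsilon}n\sum_jt_j\frac{\gamma_j}{1+\gamma_j}=\frac{1-\epsilon}n\sum_jt_j\omega_j=(1-\epsilon)\Big(\lambda^2L^2+\frac{h(\lambda)}n\Big).$$

It remains to check that the prior concentrates on $S(BL)$. We have $\mathbb E\|f\|_{(s)}^2\le(1-\epsilon)B^2L^2$. By the triangle and Cauchy–Schwarz inequalities, the map $z\mapsto\|f\|_{(s)}$ has squared Lipschitz constant at most
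$$\frac{B^2}{\eta n}\sum_j2^{2js}\gamma_j\le\frac C{n\lambda^2}.$$
Gaussian concentration and (12) give $\mathbb P(f\notin S(BL))\le\exp(-c\lambda^{-1/s})$.

Any estimator may be projected onto a fixed $\mathbb L^2$ ball containing $S(BL)$, and $\mathbb E\|f\|_2^4\le C$. The event $\{f\notin S(BL)\}$ then contributes at most $C\exp(-c\lambda^{-1/s})=o(\lambda^2)$ to its average risk. Let $\lambda\to0$ and then $\epsilon\to0$. ∎

**Proof of Lemma 5.1.** Write $G=G(Z,D)$, and let $x_i$ be the component of $x$ in $H_i$. On $P_{H_i}Z$, define the nonnegative quadratic form
$$Q_i(z)=\min\Big\{\sum_{l\ne i}\xi_l|x_l|_2^2:\ x\in Z,\ x_i=z\Big\}.$$
It is independent of $\xi_i$. List its eigenvalues as $q_{i,l}$, adding values $+\infty$ until there are $\dim H_i$ of them.

In the variational formula (5) with $y\in H_i$, maximize first over $x$ with $x_i$ fixed. This shows that the compression of $G$ to $H_i$ has eigenvalues $1/(\xi_i+q_{i,l})$. Let $\xi$ be a copy of $\xi_1$, and put
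$$a(q)=\mathbb E\frac{\xi}{\xi+q},\qquad b(q)=\mathbb E\frac1{\xi+q}.$$
Independence and the identity $\operatorname{tr}(DG)=\dim Z$ give
$$\mathbb E\operatorname{tr}G=\sum_{i,l}\mathbb E\,b(q_{i,l}),\qquad\dim Z=\sum_{i,l}\mathbb E\,a(q_{i,l}).\tag{13}$$

By (4), $a(q_*)=1-\delta$ and $b(q_*)=\Phi_\delta[\bar w]$. Choose $m>0$ such that $\mathbb E[(1-m\xi)/(\xi+q_*)^2]=0$. Using this identity twice, we obtain for $0\le q<\infty$
$$b(q)-b(q_*)-m\big(a(q)-a(q_*)\big)=(q-q_*)^2\,\mathbb E\Big[\frac{1-m\xi}{(\xi+q_*)^2}\Big(\frac1{\xi+q}-\frac1{1/m+q}\Big)\Big].$$
The two factors inside the expectation have the same sign, so the left side is nonnegative. By continuity this also holds at $q=\infty$. Sum this inequality over the $N$ values $q_{i,l}$, take expectations, and use (13). ∎
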